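# For Which Sources Is the Flow Matching Loss a Pointwise Likelihood?

Claude

*Autonomous unpublished manuscript*

## Abstract

For a Gaussian source, Han, Sun and Lin wrote the negative log-likelihood (NLL) of a flow as an entropy, a conditional flow matching (CFM) loss and two residuals. We determine which sources admit an exact identity of this kind, and we bound the residual for arbitrary models. Gamma sources admit one: for shape $k$, the Bregman loss generated by $(z-k)\log z$ leaves no interior residual at the population optimum, whatever the data law. Conversely, in every dimension, the only sources that admit a regular exact Bregman loss are affine images of independent Gaussian and gamma variables. For these sources, let $\delta$ be the excess CFM risk of a model on its own samples. As the time cutoff tends to zero, the mean absolute residual lies between $\delta$ and $\delta+\sqrt{2\delta}$, with no smoothness assumption on the model. Both bounds are sharp. We also bound the error of clipped on-policy ratios.

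**Table 1.** When the CFM loss is a pointwise NLL.

| Source and loss | Interior residual at the optimum | Arbitrary models |
|---|---|---|
| Standard Gaussian, squared loss with weight $(1-t)/t$ | ✓ Zero (known) | Sharp residual bounds (Thm. 4.3, Prop. 5.1) and a ratio bound (Prop. 6.1) |
| Gaussian–gamma, loss $\psi^\star$ | ✓ Zero (Thm. 4.2a) | The same bounds |
| Any other source, any regular Bregman loss | ✗ Nonzero for some data law (Thm. 4.2b) | — |
| Any other source and weight for the squared loss, up to shift and scale | ✗ Fails even as the cutoff tends to zero (Prop. 5.2) | — |

## 1 Introduction

Flow matching [2] trains a generator by regression and allows an arbitrary source distribution. Reward-based post-training needs likelihoods of individual samples, and methods such as FPO [3] use the regression loss in their place.

Han, Sun and Lin [1, Thm. 4.3] analyzed this practice for the Gaussian source. Under pathwise and endpoint regularity assumptions, they proved
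$$
-\log p_0^\theta(x_0)=H(q_\varepsilon^{x_0})+\mathcal J^{[\varepsilon,1]}(\theta;x_0)+\mathcal G_\varepsilon(\theta;x_0)+\mathcal B_\varepsilon(\theta;x_0).\tag{1}
$$
Here $\mathcal J$ is a weighted squared CFM loss, $\mathcal G$ is an interior residual and $\mathcal B$ is a boundary residual. They also showed that one time weight gives $\mathcal G=0$ at the population optimum. They left open the extension to other paths and the control of residuals in on-policy use. We therefore ask:

> *For which sources can a CFM loss be an exact pointwise likelihood, and how large is its error for a model that is not optimal?*

The Gaussian argument rests on the fact that the optimal velocity is an affine function of the score. For a gamma source the score involves the velocity and its derivative, so that argument is unavailable. We show that an integration by parts removes the derivative and produces a new convex loss. We then show that no further source admits such a loss.

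The paper makes three contributions.

- **A classification of sources.** An exact loss exists for affine images of independent Gaussian and gamma variables, and for no other source (Theorem 4.2). The converse assumes only that the source has a density, a finite mean and finite entropy. It allows the loss to depend on time and state.
- **A decomposition with a controlled residual.** For these sources and any measurable velocity, we bound $\mathcal G+\mathcal B$ from both sides. It vanishes in the limit exactly when the model is the CFM optimum for its own output law (Theorem 4.3).
- **Consequences for training and alignment.** With the squared loss, exactness in the zero-cutoff limit already forces the Gaussian source and the weight of [1] (Proposition 5.2). Clipped CFM ratios obey an explicit error bound (Proposition 6.1).

## 2 Related Work

**Likelihoods under Gaussian noise.** The Gaussian case of Theorem 4.2(a) is known. It belongs to the family of I-MMSE identities [6, 7, 8] and appears in flow matching form as [1, Prop. 5.2]. The Gaussian case of Theorem 4.3(a) is a form of the diffusion variational bound [9, 10]. FlowCPO [4] uses (1) to bound the expected NLL by a CFM loss plus a constant, under uniform regularity conditions. The bias of CFM ratios is written as a difference of residuals in [1] and of variational gaps in [5].

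**Information and estimation under other noises.** For general additive noise, the derivative of entropy can be expressed through conditional means [11, 12], and Johnson [13] treats stable laws. The closest result for gamma noise is that of Park, Serpedin and Qaraqe [12, Cor. 3]. Their formula averages the posterior mean under a second channel with a smaller shape parameter, and it does not identify a loss that this mean minimizes. The gamma channels of [14, 15] are not of the form "data plus scaled noise". The loss in [15] also needs a separate estimate for each jump size, whereas ours uses only the flow matching velocity.

**Sources, losses and tools.** Sampling from non-Gaussian sources is studied in [16]. Bregman divergences are the natural losses here because they are the ones minimized by conditional means [17, 18]. Our proofs use the gamma Stein identity [19], a Tweedie-type formula in the manner of [20], and the Pinsker–Barron inequality [21]. We also borrow the link between associativity and orthogonal decomposability of tensors [22], and Hellinger transforms [23]. We know of no earlier version of the gamma identity or of the classification.

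## 3 Preliminaries

### 3.1 Linear Paths and Bregman Flow Matching

A *source* is a law $\nu$ on $\mathbb R^d$ with a density, a finite mean $\bar z$ and finite differential entropy $H(\nu)$. Let $\Omega$ be the interior of the convex hull of its support. A *data law* is any law $\mu$ with finite second moment. For independent $X_0\sim\mu$ and $Z\sim\nu$, put
$$X_t=(1-t)X_0+tZ.$$
Write $p_t^\mu$ for the law of $X_t$ and $q_t^{x_0}$ for its law given $X_0=x_0$. Then $H(q_t^{x_0})=H(\nu)+d\log t$. We use the same symbol for a law and its density.

A *model* $\theta$ is a measurable velocity $v_\theta$ together with a weak solution $(p_t^\theta)$ of its continuity equation with $p_1^\theta=\nu$. Its prediction of $Z$ is
$$g_\theta(x,t)=x+(1-t)v_\theta(x,t),$$
which we require to lie in $\Omega$.

A *loss* is a jointly measurable family of convex $C^2$ functions $\psi_{t,x}:\Omega\to\mathbb R$. Its Bregman divergence is $D_{t,x}(z,g)=\psi_{t,x}(z)-\psi_{t,x}(g)-\nabla\psi_{t,x}(g)\cdot(z-g)$. The pointwise CFM objective is
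$$
\mathcal J^{[\varepsilon,1]}(\theta;x_0)=\int_\varepsilon^1\mathbb E\big[D_{t,X_t}(Z,g_\theta(X_t,t))\,\big|\,X_0=x_0\big]\frac{dt}{t(1-t)}.
$$
Let $w_{\rm sc}(t)=(1-t)/t$. The choice $\psi_{t,x}(z)=w(t)|z|^2/w_{\rm sc}(t)$ gives the objective of [1], with integrand $w(t)|v_\theta-(Z-X_0)|^2$.

The *population optimum* $\theta_\mu$ has path $p_t^\mu$ and prediction $g_\mu(x,t)=\mathbb E[Z\mid X_t=x]$, set to $\bar z$ where $p_t^\mu=0$. The *excess risk* of $\theta$ on $\mu$ is
$$
\delta_\varepsilon(\theta;\mu)=\int_\varepsilon^1\mathbb E\,D_{t,X_t}\big(g_\mu(X_t,t),g_\theta(X_t,t)\big)\frac{dt}{t(1-t)},\qquad 0\le\varepsilon<1.
$$
Conditioning on $X_t$ gives
$$
\mathbb E_\mu\mathcal J^{[\varepsilon,1]}(\theta;X_0)=\mathbb E_\mu\mathcal J^{[\varepsilon,1]}(\theta_\mu;X_0)+\delta_\varepsilon(\theta;\mu).\tag{2}
$$

### 3.2 Gaussian–Gamma Sources

For $\beta>0$, let $\nu_\beta$ be the law on $\mathbb R$ under which $1+\beta Z$ is gamma with shape and rate $\beta^{-2}$. Let $\nu_0=\mathcal N(0,1)$. Each $\nu_\beta$ has mean zero and variance one. Define
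$$
\Lambda_\beta(z)=\beta^{-1}\log(1+\beta z),\qquad\Lambda_0(z)=z,\qquad\psi_\beta(z)=z\Lambda_\beta(z).
$$
Then $\psi_\beta\ge0$ and $\psi_\beta''(z)=(2+\beta z)/(1+\beta z)^2>0$.

A source is *Gaussian–gamma* if $A^{-1}(Z-\bar z)\sim\nu_{\beta_1}\otimes\dots\otimes\nu_{\beta_d}$ for some invertible matrix $A$ and some $\beta_j\ge0$. Its *calibrated loss* is
$$
\psi^\star(z)=\sum_{j=1}^d\psi_{\beta_j}\big([A^{-1}(z-\bar z)]_j\big).
$$
For $\mathcal N(0,I_d)$ this is the squared loss with weight $w_{\rm sc}$. A gamma coordinate with shape $k$ and scale one contributes
$$
D(z,g)=\Big(z\log\frac zg-z+g\Big)+k\Big(\frac zg-\log\frac zg-1\Big).
$$

## 4 A Pointwise Decomposition for General Sources

**Setup.** Following [1], let $\ell_\varepsilon(\theta;x_0)=\mathbb E_{q_\varepsilon^{x_0}}[-\log p_\varepsilon^\theta]$. Define
$$
\mathcal G_\varepsilon=\mathrm{KL}(q_\varepsilon^{x_0}\|p_\varepsilon^\theta)-\mathcal J^{[\varepsilon,1]},\qquad
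\mathcal B_\varepsilon=-\log p_0^\theta(x_0)-\ell_\varepsilon.
$$
In the setting of [1] these are the residuals in (1). The total residual is
$$
\mathcal R_\varepsilon(\theta;x_0)=-\log p_0^\theta(x_0)-H(q_\varepsilon^{x_0})-\mathcal J^{[\varepsilon,1]}(\theta;x_0).
$$
It equals $\mathcal G_\varepsilon+\mathcal B_\varepsilon$ whenever both are finite.

We say that $\mu$ *covers* $x_0$ if $q_t^{x_0}\ll p_t^\mu$ for all $t\in(0,1)$. A Gaussian–gamma density is positive on the open set $\Omega$, so for such a source every point of $\operatorname{supp}\mu$ is covered. For a Gaussian source every point is covered.

Let $\mathcal S$ be the convex set of positive $C^1$ data densities with bounded $\nabla\log\mu$. The following condition is used only for the converse.

**Assumption 4.1 (Regular loss).** For each $t$:

1. The function $z\mapsto\sup_xD_{t,x}(z,\bar z)$ is $\nu$-integrable.
2. On some ball around $\bar z$, the functions $\psi_{t,x}$ are $C^4$, with derivatives of orders two to four bounded uniformly in $x$.
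3. There is $c_t>0$ with $\nabla^2\psi_{t,x}(\bar z)\succeq c_tI$ for all $x$.

The calibrated loss satisfies this assumption.

**Theorem 4.2 (The exact sources are the Gaussian–gamma sources).**

**(a)** *Let $\nu$ be Gaussian–gamma and $\psi=\psi^\star$. For every data law $\mu$, every $x_0$ covered by $\mu$ and every $\varepsilon\in(0,1)$,*
$$
\ell_\varepsilon(\theta_\mu;x_0)=H(q_\varepsilon^{x_0})+\mathcal J^{[\varepsilon,1]}(\theta_\mu;x_0).\tag{3}
$$
*Both sides are finite for $\mu$-almost every $x_0$. If $\mu\in\mathcal S$, they equal $-\log\mu(x_0)+O(\varepsilon)$ uniformly in $x_0$.*

**(b)** *Let $\nu$ be any source and let $\psi$ satisfy Assumption 4.1. Suppose that, for every $\varepsilon\in(0,1)$, the map*
$$\mu\longmapsto\mathbb E_\mu\,\mathcal G_\varepsilon(\theta_\mu;X_0)$$
*is finite and affine on $\mathcal S$. Then $\nu$ is Gaussian–gamma.*

The hypothesis of (b) is much weaker than (3). It concerns only the mean residual on smooth data. It also allows an integrable offset $c_\varepsilon(x_0)$ independent of $\mu$, which is the kind of term that cancels in a likelihood ratio. The two parts are proved in Appendices A.1 and A.2.

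For arbitrary models, introduce
$$
\hat p_\varepsilon^\theta(x_0)=(1-\varepsilon)^d\,e^{-H(q_\varepsilon^{x_0})-\mathcal J^{[\varepsilon,1]}(\theta;x_0)},\qquad
\kappa_\varepsilon(\mu)=H\Big(X_0+\frac{\varepsilon}{1-\varepsilon}Z\Big)-H(X_0).
$$

**Theorem 4.3 (Size of the residual for every model).** *Let $\nu$ be Gaussian–gamma, $\psi=\psi^\star$, and $\theta$ any model.*

**(a)** *We have $\int\hat p_\varepsilon^\theta\le1$. For every data density $\mu$ of finite entropy,*
$$
\mathbb E_\mu\log\frac{\mu}{\hat p_\varepsilon^\theta}=\delta_\varepsilon(\theta;\mu)+\kappa_\varepsilon(\mu),\tag{4}
$$
*and $0\le\kappa_\varepsilon(\mu)\to0$ as $\varepsilon\downarrow0$.*

*Suppose now that $p_0^\theta$ is such a density. Put $\mathcal D_\varepsilon(\theta)=\delta_\varepsilon(\theta;p_0^\theta)+\kappa_\varepsilon(p_0^\theta)$, which tends to $\delta(\theta):=\delta_0(\theta;p_0^\theta)$.*

**(b)** *For every $\varepsilon\in(0,1)$,*
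$$
\mathcal D_\varepsilon(\theta)\le\mathbb E_{p_0^\theta}\big|\mathcal R_\varepsilon(\theta;X_0)+d\log(1-\varepsilon)\big|\le\mathcal D_\varepsilon(\theta)+\sqrt{2\mathcal D_\varepsilon(\theta)}.\tag{5}
$$

**(c)** *As $\varepsilon\downarrow0$, $\mathcal R_\varepsilon\to0$ in $p_0^\theta$-probability if and only if $\delta(\theta)=0$. Equivalently, $v_\theta$ agrees with the population optimum for $p_0^\theta$ almost everywhere along the interpolation path of that law.*

Appendix A.3 gives the proof. It uses neither regularity assumption of [1]. It does not use the continuity equation either, so $p_0^\theta$ may be replaced by the output density of any sampler.

## 5 Off-Policy Setting: Sharpness and the Squared Loss

**During optimization: the residual bounds are sharp.** By (4), CFM training on a fixed target $\mu$ fits $\hat p_\varepsilon^\theta$ to $\mu$ in relative entropy. The error against the model's own likelihood is governed instead by $\delta(\theta)$. Both scales in (5) occur.

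**Proposition 5.1 (Sharpness).** *Take a standard Gaussian source and the weight $w_{\rm sc}$, and write $e(\theta)=\lim_{\varepsilon\downarrow0}\mathbb E_{p_0^\theta}|\mathcal R_\varepsilon|$. In dimension two, for every $\delta>0$ there is a model with $e(\theta)=\delta(\theta)=\delta$. In dimension one, there are smooth models $\theta_n$ with $\delta(\theta_n)\to0$ and $e(\theta_n)/\sqrt{2\delta(\theta_n)}\to1$.*

See Appendix A.4 for the constructions.

**After optimization: the squared loss forces a Gaussian source.** Theorem 4.2(b) imposes its hypothesis at every cutoff. For the squared loss we can also exclude cancellation between different times.

**Proposition 5.2 (Rigidity in the zero-cutoff limit).** *Let $\nu$ be any source, and use the squared loss with a positive measurable weight $w$. Then*
$$\lim_{\varepsilon\downarrow0}\mathbb E_\mu\mathcal G_\varepsilon(\theta_\mu;X_0)=0\quad\text{for every finitely supported }\mu$$
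*if and only if, for some $s>0$, $\nu=\mathcal N(\bar z,s^2I_d)$ and $w=w_{\rm sc}/s^2$ almost everywhere.*

This is proved in Appendix A.5.

## 6 On-Policy Setting: Error of Clipped CFM Ratios

Fix the conditioning input. The clean ratio and its CFM surrogate are
$$
\rho=\frac{p_0^\theta}{p_0^{\theta_{\rm old}}},\qquad
\hat\rho_\varepsilon=\exp\big(\mathcal J^{[\varepsilon,1]}(\theta_{\rm old};\cdot)-\mathcal J^{[\varepsilon,1]}(\theta;\cdot)\big).
$$
Their logarithms differ by $\mathcal R_\varepsilon(\theta;\cdot)-\mathcal R_\varepsilon(\theta_{\rm old};\cdot)$, as in [1, Prop. 6.1]. Theorem 4.3 turns this into an estimate.

**Proposition 6.1 (Ratio error).** *In the setting of Theorem 4.3(b), suppose $\mathcal D_\varepsilon(\theta_{\rm old})<\infty$. For $0\le a<c$,*
$$
\mathbb E_{p_0^{\theta_{\rm old}}}\big|\operatorname{clip}(\hat\rho_\varepsilon,a,c)-\operatorname{clip}(\rho,a,c)\big|\le\sqrt{2\mathcal D_\varepsilon(\theta)}+c\sqrt{2\mathcal D_\varepsilon(\theta_{\rm old})}.
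$$
*If $\delta(\theta_{\rm old})=0$ and $p_0^\theta\ll p_0^{\theta_{\rm old}}$, then $\log\hat\rho_\varepsilon\to\log\rho$ in $p_0^\theta$-probability if and only if $\delta(\theta)=0$.*

Appendix A.6 contains the proof. The bound does not require the two models to be close. It requires each to have small excess risk on its own samples.

## 7 Conclusion

The exact likelihood identity of Gaussian flow matching extends to Gaussian–gamma sources and, within regular Bregman losses, to no others. For these sources, the excess risk of a model on its own samples controls the residual from both sides.

Three limits remain. We classify sources, but do not list every exact loss for a given source. For non-quadratic losses, we do not exclude other sources that are exact only in the zero-cutoff limit. Finally, we do not show that any particular alignment algorithm keeps $\delta(\theta)$ small, and we report no experiments.

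## A Proofs

Put $\sigma=t/(1-t)$, so that $d\sigma/\sigma=dt/(t(1-t))$. Let $Y_\sigma=X_0+\sigma Z=X_t/(1-t)$ have density $P_\sigma$, and let $g_\sigma(y)=\mathbb E[Z\mid Y_\sigma=y]$. The mutual information is
$$
I(X_0;Y_\sigma)=\mathbb E_\mu\mathrm{KL}(q_t^{X_0}\|p_t^\mu)=H(Y_\sigma)-H(\nu)-d\log\sigma.\tag{6}
$$

We repeatedly use a standard fact. If $U$ and $U'$ are independent with finite second moments and $H(U)$ is finite, then
$$
H(U)\le H(U+rU')\longrightarrow H(U)\qquad(r\to0).\tag{7}
$$
The inequality follows by conditioning on $U'$. The limit follows from convergence of second moments and weak lower semicontinuity of $\mathrm{KL}(\cdot\|\mathcal N(0,I))$.

### A.1 Proof of Theorem 4.2(a)

The first lemma is a version of the formula in [11, 12].

**Lemma A.1 (Entropy derivative).** *For any source, any $\mu\in\mathcal S$ and $0<a<b$,*
$$
H(Y_b)-H(Y_a)=-\int_a^b\mathbb E\big[(g_\sigma(Y_\sigma)-\bar z)\cdot\nabla\log P_\sigma(Y_\sigma)\big]\,d\sigma.
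$$

*Proof.* Let $|\nabla\log\mu|\le C$. Since $\mu$ is integrable, $\mu$ and $\nabla\mu$ are bounded. Thus $P_\sigma(y)=\mathbb E\mu(y-\sigma Z)$ is jointly $C^1$, with
$$
|\nabla\log P_\sigma|\le C,\qquad|\partial_\sigma\log P_\sigma(y)|\le C\,\mathbb E[\,|Z|\mid Y_\sigma=y],\qquad\int\partial_\sigma P_\sigma=0.
$$
In particular, the entropies are finite. Differentiate $\log P_\sigma(X_0+\sigma Z)$ in $\sigma$ along each sample path and apply Fubini. The term $\partial_\sigma\log P_\sigma$ has mean zero, leaving $\mathbb E[Z\cdot\nabla\log P_\sigma(Y_\sigma)]$. Condition on $Y_\sigma$ and use $\int\nabla P_\sigma=0$. ∎

For the rest of this subsection, $\nu$ is Gaussian–gamma and $\psi=\psi^\star$. The change of variables $x\mapsto A^{-1}(x-t\bar z)$ preserves $\mathcal J$ and relative entropy, so we take $A=I$ and $\bar z=0$.

**Lemma A.2 (The identity on average).** *For every data law $\mu$,*
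$$\mathbb E_\mu\mathcal J^{[\varepsilon,1]}(\theta_\mu;X_0)=I(X_0;X_\varepsilon)<\infty.$$

*Proof.* The density $f_\beta$ of $\nu_\beta$ satisfies $((1+\beta z)f_\beta)'=-zf_\beta$. Hence, for $C^1$ functions $\varphi$ with bounded gradient,
$$
\mathbb E[Z_j\varphi(Z)]=\mathbb E[(1+\beta_jZ_j)\,\partial_j\varphi(Z)].\tag{8}
$$
The boundary terms also vanish for $\varphi=\Lambda_{\beta_j}(z_j)$. This choice gives $\mathbb E\psi^\star(Z)=d$, so
$$
\mathbb E\,D(Z,g_\sigma(Y_\sigma))=d-\mathbb E\psi^\star(g_\sigma(Y_\sigma))\in[0,d].\tag{9}
$$

*Smoothed data.* Let $\varrho_n\propto(1+n^2|x|^2)^{-d-2}$ be a probability density. Suppose first that $\mu$ is the convolution of a data law with $\varrho_n$. Then $\mu\in\mathcal S$, and $\mu$ inherits from $\varrho_n$ the bounds
$$
C^{-1}(1+|z|)^{-2d-4}\le\frac{\mu(y-\sigma z)}{\mu(y)}\le C(1+|z|)^{2d+4},
$$
with $C$ independent of $y$. The conditional law of $Z$ given $Y_\sigma=y$ has a density with respect to $\nu$ obeying bounds of the same form. Therefore $g=g_\sigma$ takes values in a compact subset of $\Omega$ and has bounded gradient.

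Applying (8) to $\varphi(z)=\mu(y-\sigma z)$ gives
$$
P_\sigma g_j=-\sigma\,\partial_j\big[P_\sigma(1+\beta_jg_j)\big].
$$
Multiply by $\Lambda_{\beta_j}(g_j)$ and integrate by parts. Since $(1+\beta z)\Lambda_\beta'(z)=1$,
$$
\int P_\sigma\,\psi_{\beta_j}(g_j)=\sigma\int P_\sigma\,\partial_jg_j=-\sigma\int g_j\,\partial_jP_\sigma.
$$
Summing over $j$ and using Lemma A.1 yields
$$
H(Y_b)-H(Y_a)=\int_a^b\mathbb E\psi^\star(g_\sigma(Y_\sigma))\frac{d\sigma}\sigma.\tag{10}
$$

*General data.* Apply (10) to $\mu*\varrho_n$. The entropies converge by (7). Fix $\sigma$ and let $P_n,g_n$ be the resulting density and predictor. Then $P_n=P*\varrho_n\to P$ and $P_ng_n=(Pg)*\varrho_n\to Pg$ in $L^1$.

Jensen's inequality gives $\int P_n\psi^\star(g_n)\le\int P\psi^\star(g)\le d$. Fatou's lemma, along almost everywhere convergent subsequences, gives $\liminf\int P_n\psi^\star(g_n)\ge\int P\psi^\star(g)$. By dominated convergence in $\sigma$, (10) holds for $\mu$.

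Combining (6), (9) and (10),
$$
I(X_0;Y_a)-I(X_0;Y_b)=\int_a^b\mathbb E\,D(Z,g_\sigma(Y_\sigma))\frac{d\sigma}\sigma.
$$
Finally, $I(X_0;Y_b)=H(Z+X_0/b)-H(Z)\to0$ as $b\to\infty$, by (7). ∎

*Proof of Theorem 4.2(a).* Fix $\varepsilon$. Write
$$
J_\mu(x)=\mathcal J^{[\varepsilon,1]}(\theta_\mu;x),\qquad K_\mu(x)=\mathrm{KL}(q_\varepsilon^x\|p_\varepsilon^\mu),\qquad I_\mu=\mathbb E_\mu K_\mu=\mathbb E_\mu J_\mu.
$$
Identity (3) says that $J_\mu(x)=K_\mu(x)$.

Let $\mu_\eta$ be the mixture of $\mu$ with a point mass of weight $\eta$ at $x$. By (2) and Lemma A.2,
$$
(1-\eta)I_\mu+\eta J_\mu(x)=\mathbb E_{\mu_\eta}J_\mu\ge I_{\mu_\eta}\ge(1-\eta)I_\mu+\eta K_{\mu_\eta}(x).
$$
The last step uses $\mathbb E_\mu K_{\mu_\eta}=I_\mu+\mathrm{KL}(p_\varepsilon^\mu\|p_\varepsilon^{\mu_\eta})$. Letting $\eta\downarrow0$, lower semicontinuity gives $J_\mu(x)\ge K_\mu(x)$ for every $x$. The two functions have the same finite mean, so they agree $\mu$-almost everywhere, and in particular at atoms of $\mu$.

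Apply this conclusion to $\mu_\eta$, which has an atom at $x$. By convexity of relative entropy,
$$J_{\mu_\eta}(x)=K_{\mu_\eta}(x)\le K_\mu(x).$$
As $\eta\downarrow0$, $g_{\mu_\eta}\to g_\mu$ almost everywhere on $\{p_t^\mu>0\}$. If $x$ is covered, this set has full $q_t^x$-measure. Fatou's lemma then gives $J_\mu(x)\le K_\mu(x)$, proving (3).

If $|\nabla\log\mu|\le C$ and $\sigma=\varepsilon/(1-\varepsilon)$, then
$$
|\log P_\sigma(x+\sigma z)-\log\mu(x)|\le C\sigma|z|+\log\mathbb Ee^{C\sigma|Z|}.
$$
The last term is $O(\sigma)$ because $Z$ has an exponential moment. Since $\ell_\varepsilon=d\log(1-\varepsilon)-\mathbb E\log P_\sigma(x+\sigma Z)$, the uniform $O(\varepsilon)$ bound follows. ∎

### A.2 Proof of Theorem 4.2(b)

We test the hypothesis on nearly flat densities carrying three small oscillations. This produces a functional equation for the characteristic function of the source, which we then solve. Dot products and tensors are extended to $\mathbb C^d$ without conjugation.

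For a centered integrable vector $W$ and $\zeta\in i\mathbb R^d$ near zero, put
$$M(\zeta)=\mathbb Ee^{\zeta\cdot W},\qquad N(\zeta)=\mathbb E[We^{\zeta\cdot W}]/M(\zeta).$$

**Lemma A.3 (A three-frequency equation).** *Under the hypothesis of Theorem 4.2(b), there is $\sigma>0$ such that $W=\sigma(Z-\bar z)$ has the following property. For some real positive definite form $Q$ and some real symmetric trilinear form $T$,*
$$
\sum_{j=1}^3\zeta_j\cdot N_j+\sum_{j<k}Q[N_j,N_k]=T[N_1,N_2,N_3],\qquad N_j=N(\zeta_j),\tag{11}
$$
*for all small $\zeta_1,\zeta_2,\zeta_3\in i\mathbb R^d$ with sum zero.*

*Proof.* **Step 1: reduction to one time.** For a given $t$, let $W=\sigma(Z-\bar z)$ and $Y=X_0+W$. Define
$$
P(y)=\mathbb E\mu(y-W),\qquad m(y)=\mathbb E[W\mu(y-W)],\qquad\phi_y(w)=D_{t,(1-t)y+t\bar z}(\bar z+w/\sigma,\bar z).
$$
Then $m/P=\mathbb E[W\mid Y=y]$. The mean loss at the optimum is $\mathbb E\phi_Y(W)-\int P\,\phi_y(m/P)\,dy$.

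By (6) and Lemma A.1, $\mathbb E_\mu\mathcal G_t(\theta_\mu;X_0)$ is locally absolutely continuous in $\log\sigma$. Its derivative is almost everywhere $F(\mu)+\mathbb E\phi_Y(W)-d$, where
$$
F(\mu)=-\int\Big[\frac{m\cdot\nabla P}{P}+P\,\phi_y\Big(\frac mP\Big)\Big]dy.
$$
The term $\mathbb E\phi_Y(W)$ is finite and affine in $\mu$. Hence $F$ respects any given convex combination in $\mathcal S$ for almost every $t$. As $F$ is homogeneous of degree one, densities need not be normalized.

Let $\chi\propto e^{-\sqrt{1+|x|^2}}$ be a probability density, and put $\chi_L=L^{-d}\chi(\cdot/L)$ for $L\in\mathbb N$. Consider the real trigonometric polynomials
$$
h(x)=\sum_\zeta a_\zeta e^{-\zeta\cdot x},\qquad\zeta\in i\mathbb Q^d\setminus\{0\},\quad a_\zeta\in\mathbb Q+i\mathbb Q,\quad\sum|a_\zeta|\le\tfrac12.
$$
There are countably many choices. We can therefore fix one $t$ at which, for all $L$ and $h$,
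$$
r\longmapsto F(\chi_L(1+rh))\quad\text{is affine on }\mathbb Q\cap[0,1].\tag{12}
$$

**Step 2: the limit $L\to\infty$.** Let $k(y)=\mathbb Eh(y-W)$ and $n(y)=\mathbb E[Wh(y-W)]$. Let $P_L,m_L$ correspond to $\mu=\chi_L(1+rh)$. We have $\|\nabla\chi_L\|_1\le1/L$ and $\|\chi_L(\cdot-w)-\chi_L\|_1\le\min(2,|w|/L)$. Since $\mathbb E|W|<\infty$, dominated convergence shows that
$$
P_L-\chi_L(1+rk),\qquad m_L-r\chi_Ln,\qquad\nabla P_L-r\chi_L\nabla k
$$
all tend to zero in $L^1$. With the bounded functions $b=rn/(1+rk)$ and $s=r\nabla k/(1+rk)$, it follows that
$$
\int P_L\big(|m_L/P_L-b|+|\nabla\log P_L-s|\big)\longrightarrow0.\tag{13}
$$
Also, $\nabla\log P_L$ is bounded uniformly in $L$. So the first term of $F$ equals $-\int P_L\,b\cdot s+o(1)$.

For the second term, choose $R>0$ such that $\phi_y$ has uniformly bounded derivatives up to order four on $\{|w|\le R\}$. Take $r$ small enough that $|b|\le R/2$. Where $|m_L/P_L|\le R$, (13) lets us replace $\phi_y(m_L/P_L)$ by $\phi_y(b)$.

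The remaining set $E_L$ has $P_L$-mass tending to zero. By Jensen's inequality,
$$
0\le\int_{E_L}P_L\,\phi_y(m_L/P_L)\le\tfrac32\,\mathbb E\Big[\sup_y\phi_y(W)\,\mathbf 1_{\{Y\in E_L\}}\Big],
$$
where $X_0$ has the normalized density. This tends to zero, because the supremum is integrable and the law of $W$ is fixed. We conclude that
$$
F(\chi_L(1+rh))=-\int\chi_L(1+rk)\,[\,b\cdot s+\phi_y(b)\,]\,dy+o(1).
$$

**Step 3: the cubic term.** Let $Q_y$ and $T_y$ be the second and third derivatives of $\phi_y$ at zero. Since $\phi_y(0)=0$ and $\nabla\phi_y(0)=0$, the last display equals $r^2A_{2,L}+r^3A_{3,L}+O(r^4)+o(1)$. The $O(r^4)$ term is uniform in $L$, and
$$
A_{2,L}=-\int\chi_L\big(n\cdot\nabla k+\tfrac12Q_y[n,n]\big),\qquad
A_{3,L}=\int\chi_L\big(k\,n\cdot\nabla k+\tfrac12k\,Q_y[n,n]-\tfrac16T_y[n,n,n]\big).
$$
Pass to a subsequence along which $\int\chi_Le^{-\zeta\cdot y}(1,Q_y,T_y)\,dy$ converges for every $\zeta\in i\mathbb Q^d$. Denote the limit at $\zeta=0$ by $(1,Q,T)$. Assumption 4.1 gives $Q\succ0$.

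Along this subsequence, $A_{j,L}\to A_j(h)$ for every $h$. Taking the second difference of (12) at $0,r,2r$ gives $2r^2A_2+6r^3A_3=O(r^4)$. Thus $A_2(h)=A_3(h)=0$.

Now let $h$ have six distinct small frequencies $\pm\zeta_1,\pm\zeta_2,\pm\zeta_3$ with $\sum\zeta_j=0$. Then
$$k=\sum a_\zeta M(\zeta)e^{-\zeta\cdot y},\qquad n=\sum a_\zeta M(\zeta)N(\zeta)e^{-\zeta\cdot y}.$$
So $A_3(h)$ is a polynomial in the $a_{\zeta_j}$ and their conjugates. It vanishes on a dense subset of an open set, so all its coefficients vanish.

The coefficient of $a_{\zeta_1}a_{\zeta_2}a_{\zeta_3}$, divided by $\prod_jM(\zeta_j)$, is
$$
-\sum_{j\ne k}N_j\cdot\zeta_k+\sum_{j<k}Q[N_j,N_k]-T[N_1,N_2,N_3].
$$
The first term equals $\sum_jN_j\cdot\zeta_j$. This proves (11) on a dense set of triples, and continuity extends it to all small triples. ∎

**Lemma A.4 (Solutions of the equation).** *A centered integrable vector $W$ that has a density and satisfies (11), with $Q\succ0$, is Gaussian–gamma.*

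*Proof.* **Step 1: normalization.** Write $N_\pm=N(\pm\zeta)$, so that $N_-=\overline{N_+}$. Equation (11) at $(\zeta,-\zeta,0)$ reads
$$Q[N_+,N_-]=-\zeta\cdot(N_+-N_-).$$
Thus $|N(\zeta)|\le C|\zeta|$ and $M(\zeta)=1+O(|\zeta|^2)$, which implies $\mathbb E|W|^2<\infty$.

The covariance is invertible because $W$ has a density. An invertible linear change of $W$ preserves the form of (11), so we may assume that the covariance is $I$. Then $N$ is $C^1$, its Jacobian $\nabla N$ is symmetric, and $\nabla N(0)=I$. The quadratic part of the last display gives $Q=2I$.

Define a commutative bilinear product by $T[a,b,c]=-3\,(a\circ b)\cdot c$, and write $a^2=a\circ a$. Differentiate (11) at $(\zeta-\eta,-\zeta,\eta)$ with respect to $\eta$ at zero:
$$
N_++2N_--\nabla N(\zeta)(\zeta+2N_-)=-3\,N_+\circ N_-.\tag{14}
$$
With $V(\zeta)=N(\zeta)-\zeta$, this becomes
$$
V(\zeta)+\nabla V(\zeta)\zeta=U(\zeta),\qquad U(\zeta):=2\nabla V(\zeta)V(-\zeta)-3\,N_+\circ N_-.\tag{15}
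$$
In particular, $V(\zeta)=\int_0^1U(r\zeta)\,dr$.

**Step 2: all moments are finite.** Say that a function has *order* $\alpha$ if it is a polynomial plus $O(|\zeta|^\alpha)$ near zero. We need two facts.

- If $\mathbb E|W|^\alpha<\infty$ with $\alpha\ge2$, Taylor's theorem gives $V$ order $\alpha-1$ and $\nabla V$ order $\alpha-2$.
- If $V$ has order $\alpha$, then all moments of exponent $\gamma<\alpha+1$ are finite. Indeed, $\log M$ and hence $M$ have order $\alpha+1$. A high-order central difference of $M$ then gives $\mathbb E\sin^{2l}(rW_j)=O(r^{\alpha+1})$ for large $l$. Integrate this against $r^{-1-\gamma}dr$ near zero.

Since $\nabla V(0)=0$, for small $r$ equation (15) gives
$$\sup_{|\zeta|\le r}|V|\le\tfrac12\sup_{|\zeta|\le r}|V|+Cr^2.$$
So $V=O(|\zeta|^2)$, and the moment of exponent $5/2$ is finite. Then $\nabla V=O(|\zeta|^{1/2})$ and $U=3\zeta^2+O(|\zeta|^{5/2})$. Hence $V$ has order $5/2$, and the third moment is finite.

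Suppose the moment of exponent $\alpha\ge3$ is finite. Combine the first fact with $V=O(|\zeta|^2)$, $\nabla V=O(|\zeta|)$ and $N=O(|\zeta|)$. Both products in $U$ then have order $\alpha$, and so does $V$. The moment of exponent $\alpha+\frac12$ is therefore finite. By induction, all moments are finite.

**Step 3: the product determines all moments.** Let $V_l$ be the homogeneous Taylor term of $V$ of degree $l$. Equation (15) expresses $(l+1)V_l$ through $\circ$ and $V_2,\dots,V_{l-1}$. Thus $\circ$ determines every cumulant of $W$. The first two terms are
$$V_2=\zeta^2,\qquad V_3=\zeta\circ\zeta^2.$$

**Step 4: the product is diagonal.** Since $Q=2I$, equation (11) can be written as
$$
\Big(\sum_jV(\zeta_j)\Big)\cdot\Big(\sum_jV(\zeta_j)\Big)-\sum_jN_j\cdot V(\zeta_j)=-3\,(N_1\circ N_2)\cdot N_3.
$$
Its part of degree four is
$$
\Big(\sum_j\zeta_j^2\Big)\cdot\Big(\sum_j\zeta_j^2\Big)-2\sum_j\zeta_j^2\cdot\zeta_j^2=-3\sum_{\rm cyclic}\zeta_1^2\cdot(\zeta_2\circ\zeta_3).
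$$
This polynomial identity also holds for real arguments. Substitute $(a,b,-a-b)$ and put $\Delta=a^2\cdot b^2-|a\circ b|^2$. The left side is $4\Delta$ and the right side is $6\Delta$, so $\Delta=0$.

The operators $L_ab=a\circ b$ are symmetric, and $\Delta=0$ says that $L_{a^2}=L_a^2$. Polarizing,
$$2(a\circ b)\circ c=a\circ(b\circ c)+b\circ(a\circ c).$$
Adding $(a\circ b)\circ c$ to both sides shows that this expression is symmetric in $a,b,c$. Hence the $L_a$ commute and have a common orthonormal eigenbasis $e_1,\dots,e_d$.

Each $e_j\circ e_k$ is a multiple of both $e_j$ and $e_k$. It therefore vanishes for $j\ne k$, while $e_j\circ e_j=\beta_je_j$. After changing signs of basis vectors, $\beta_j\ge0$.

**Step 5: identification.** In this basis, the law $\bigotimes_j\nu_{\beta_j}$ has $[N(\zeta)]_j=\zeta^{(j)}/(1-\beta_j\zeta^{(j)})$, where $\zeta^{(j)}$ is the $j$th coordinate. This function solves (14) for the same product: in a coordinate with value $u$ and parameter $\beta$, both sides equal $3\beta u^2/(1-\beta^2u^2)$.

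By Step 3, this law has the same moments as $W$. It has an exponential moment, so it is determined by its moments. ∎

Lemmas A.3 and A.4 together prove Theorem 4.2(b).

### A.3 Proof of Theorem 4.3

**(a)** With $\sigma=\varepsilon/(1-\varepsilon)$, we have $-\log\hat p_\varepsilon^\theta=H(\nu)+d\log\sigma+\mathcal J^{[\varepsilon,1]}$. By (2), Lemma A.2 and (6),
$$\mathbb E_\mu[-\log\hat p_\varepsilon^\theta]=H(Y_\sigma)+\delta_\varepsilon(\theta;\mu).$$
Subtracting $H(\mu)$ gives (4). The claims about $\kappa_\varepsilon$ follow from (7).

The function $\hat p=\hat p_\varepsilon^\theta$ is bounded because $\mathcal J\ge0$. For a ball $B$ with $\int_B\hat p>0$, apply (4) to $\mu=\hat p\,\mathbf 1_B/\int_B\hat p$. This gives $-\log\int_B\hat p\ge0$. Letting $B$ increase proves $\int\hat p\le1$.

**(b)** Put $p=p_0^\theta$, $\mathcal D=\mathcal D_\varepsilon(\theta)$ and
$$r_\varepsilon=\log(\hat p/p)=\mathcal R_\varepsilon+d\log(1-\varepsilon).$$
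By (4), $\mathbb E_pr_\varepsilon=-\mathcal D$, which gives the lower bound.

Complete $\hat p$ to a probability measure by placing its missing mass at an extra point. Pinsker's inequality gives
$$
\int(\hat p-p)_+\le\sqrt{\mathcal D/2},\qquad\|\hat p-p\|_1\le\sqrt{2\mathcal D}.\tag{16}
$$
Since $r_+\le(e^r-1)_+$,
$$\mathbb E_p|r_\varepsilon|=\mathcal D+2\,\mathbb E_p(r_\varepsilon)_+\le\mathcal D+\sqrt{2\mathcal D}.$$

**(c)** If $\delta(\theta)=0$, part (b) gives convergence in $L^1(p)$.

Conversely, suppose $\mathcal R_\varepsilon\to0$ in probability. Choose $\varepsilon_l\downarrow0$ along which $r_{\varepsilon_l}\to0$ almost surely. By Egorov's theorem, the convergence is uniform on each of an increasing sequence of sets $E_n$ with $p(E_n)\to1$.

The conditional law $\mu_n=p(\cdot\mid E_n)$ is a data density of finite entropy. By (4),
$$\delta_{\varepsilon_l}(\theta;\mu_n)\le-\log p(E_n)-\mathbb E_{\mu_n}r_{\varepsilon_l}.$$
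Letting $l\to\infty$ gives $\delta_0(\theta;\mu_n)\le-\log p(E_n)$.

For each $t$, dominated convergence shows that the interpolation densities of $\mu_n$ converge almost everywhere to that of $p$. Their optimal predictors converge almost everywhere on the set where the limiting density is positive. Fatou's lemma now gives $\delta_0(\theta;p)=0$. The last assertion follows from strict convexity of $\psi^\star$. ∎

### A.4 Proof of Proposition 5.1

Let $\gamma$ be the standard Gaussian density and $s_t^2=(1-t)^2+t^2$. The optimum for $\gamma$ is $v^*(x,t)=\dot s_tx/s_t$. By (3), its value of $H+\mathcal J$ is a quadratic polynomial in $x_0$ whose coefficients converge to those of $-\log\gamma$.

**Lower bound.** We use the rotation of [1, Prop. 6.2], restricted in time. Let $R_0$ be rotation by a right angle, and put
$$v=v^*+a\,\mathbf 1_{[1/4,3/4]}(t)\,R_0x.$$
The marginals are unchanged. The cross term in the loss vanishes because $x\cdot R_0x=0$ and $x_0\cdot R_0\,\mathbb E[X_t\mid x_0]=0$. Hence, in $L^1(\gamma)$,
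$$
\mathcal R_\varepsilon\longrightarrow-a^2\int_{1/4}^{3/4}w_{\rm sc}(t)\,\mathbb E[\,|X_t|^2\mid x_0]\,dt\le0.
$$
By (4), the limit has mean $-\delta(\theta)$. Thus $e(\theta)=\delta(\theta)$, and varying $a$ gives every positive value.

**Upper bound.** Let $\omega$ be smooth, nonconstant and 1-periodic with $|\omega'|\le1$. Let $\lambda:[0,1]\to[0,1]$ be smooth, equal to one near $0$ and to zero near $1$. For $0<\eta<\frac12$, take the model with trajectories
$$x_t=s_t\big(z+\lambda(t)\,\eta\,\omega(nz)/n\big),\qquad z\sim\gamma.$$
Each map $z\mapsto x_t$ is a diffeomorphism. The velocity differs from $v^*$ by $O(1/n)$ uniformly, and only on a compact subinterval of $(0,1)$. So $\mathcal J$ changes by $O((1+|x_0|)/n)$.

The endpoint density is $p_0^\theta(x_0)=\gamma(z)/(1+\eta\omega'(nz))$. Therefore, in $L^1$,
$$\lim_{\varepsilon\downarrow0}\mathcal R_\varepsilon=\log(1+\eta\omega'(nz))+O((1+|z|)/n).$$
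As $n\to\infty$, $nz$ becomes uniform modulo one, and
$$
\delta(\theta)\to\frac{\eta^2}2\int_0^1\omega'^2+O(\eta^3),\qquad e(\theta)\to\eta\int_0^1|\omega'|+O(\eta^2).
$$
Let $\eta\to0$, and then let $|\omega'|\to1$ in measure. A diagonal sequence proves the claim. ∎

### A.5 Proof of Proposition 5.2

Sufficiency follows from Theorem 4.2(a). For necessity, fix distinct points $x_1,\dots,x_n$ with $n\ge2$. Put
$$f_j(t,y)=q_t^{x_j}(y),\qquad d\Xi=w(t)t^{-2}\,dt\,dy.$$
For $u\in[0,\infty)^n$, let $S(u)=\sum u_j$ and
$$
K(u)=\sum_{j<k}\frac{u_ju_k|x_j-x_k|^2}{S(u)}=\sum_ju_j|x_j|^2-\frac{|\sum_ju_jx_j|^2}{S(u)},\qquad K(0)=0.
$$

At the optimum, the velocity error is $(X_0-\mathbb E[X_0\mid X_t])/t$. Also, $I(X_0;X_\varepsilon)$ tends to the discrete entropy of $X_0$, by Fano's inequality. The hypothesis therefore gives
$$
\int K(\pi_1f_1,\dots,\pi_nf_n)\,d\Xi=\sum_j\pi_j\log\frac{S(\pi)}{\pi_j}.\tag{17}
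$$
By homogeneity this holds for all $\pi\in(0,\infty)^n$.

**Step 1: a Hellinger transform.** Apply $\partial_{\pi_1}\cdots\partial_{\pi_n}$ to (17). Differentiation under the integral is justified because $|\prod_{j\in I}(u_j\partial_j)K|\le C_nK$ for every index set $I$. We obtain
$$
\int_{\{\prod f_j>0\}}\Big(\prod_jf_j\Big)S(\pi f)^{1-n}\,k\Big(\frac{\pi f}{S(\pi f)}\Big)d\Xi=S(\pi)^{1-n}.\tag{18}
$$
Here $\pi f=(\pi_jf_j)_j$ and, with $m=\sum u_jx_j$ and $x_+=\sum x_j$,
$$k(u)=-n(n-1)|m|^2+2(n-1)\,m\cdot x_+-|x_+|^2+\sum_j|x_j|^2.$$

Let $\alpha\in\mathbb C^n$ satisfy $\sum\alpha_j=1$ and $\operatorname{Re}\alpha_j>0$. Multiply (18) by $\prod\pi_j^{1-\alpha_j}$ and integrate over the simplex against $d\pi/\prod\pi_j$. This measure is Lebesgue measure in the coordinates $\log(\pi_j/\pi_n)$, so it is invariant under $\pi\mapsto\pi f/S(\pi f)$.

The first two moments of the Dirichlet integral with parameters $1-\alpha_j$ show that the normalized integral of $k$ is
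$$
\mathsf V(\alpha)=\sum_j\alpha_j|x_j|^2-\Big(\sum_j\alpha_jx_j\Big)\cdot\Big(\sum_j\alpha_jx_j\Big).
$$
Cancelling the nonzero Dirichlet normalizing constant gives
$$
\mathsf V(\alpha)\int\prod_jf_j^{\alpha_j}\,d\Xi=1.\tag{19}
$$

We justify the exchange of integrals as follows. For $n=2$ we have $k(u)=2u_1u_2|x_1-x_2|^2\ge0$, so Tonelli's theorem proves (19) for real $\alpha$. For $n\ge3$, each interior point of the simplex is a convex combination of interior points of its edges. Hölder's inequality then gives $\int\prod f_j^{\operatorname{Re}\alpha_j}d\Xi<\infty$. Since $k$ is bounded, Fubini's theorem applies.

**Step 2: the source.** Let $\mathcal V$ be the span of $1$, the coordinate functions and $|x|^2$. Take $x_1,\dots,x_{d+2}$ to be $0,e_1,\dots,e_d,-e_1$. Values at these points determine a unique element of $\mathcal V$.

Put $\Pi=\prod_{j\le d+2}f_j^{1/(d+2)}$. By (19), $0<\int\Pi\,d\Xi<\infty$. Add any further point $x_n=x$, where $n=d+3$.

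In (19), give the first $d+2$ points equal weights and let $\alpha_n\downarrow0$. The integrand is dominated by $\Pi+\sqrt{\Pi f_n}$. The limit, compared with (19) for $d+2$ points, gives $\int\Pi\,\mathbf 1_{\{f_n>0\}}d\Xi=\int\Pi\,d\Xi$. So $f_n>0$ almost everywhere on $\{\Pi>0\}$.

Choose real $\vartheta_j$ with $\vartheta_n=1$ and $\sum_j\vartheta_j\varphi(x_j)=0$ for every $\varphi\in\mathcal V$. For $\alpha_j=1/n+ir\vartheta_j$, the value $\mathsf V(\alpha)$ does not depend on $r\in\mathbb R$. By (19), the variable $\sum_j\vartheta_j\log f_j$ has constant Fourier transform under the finite measure $\prod f_j^{1/n}\,d\Xi$. It therefore vanishes almost everywhere on $\{\Pi>0\}$.

By Fubini's theorem in $x$, there is one pair $(t,y)$ for which $x\mapsto\log q_t^x(y)$ agrees almost everywhere with an element of $\mathcal V$. Hence the log-density of $\nu$ lies in $\mathcal V$, and $\nu=\mathcal N(\bar z,s^2I_d)$.

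**Step 3: the weight.** Take $n=2$ and $\alpha=(\frac12,\frac12)$, and put $\tau(t)=(1-t)^2/(2s^2t^2)$. Equation (19) becomes
$$
\int_0^1e^{-\mathsf V\tau(t)}\,\frac{w(t)}{t^2}\,dt=\frac1{\mathsf V}\qquad\text{for all }\mathsf V>0.
$$
Uniqueness of Laplace transforms gives $w(t)/t^2=|\tau'(t)|$ almost everywhere. This is $w=w_{\rm sc}/s^2$. ∎

### A.6 Proof of Proposition 6.1

Write $p,\hat p$ for the new model and $p_o,\hat p_o$ for the old one. Then $\hat\rho_\varepsilon=\hat p/\hat p_o$. Since $\mathcal D_\varepsilon(\theta_{\rm old})<\infty$, we have $\hat p_o>0$ almost surely under $p_o$.

For $u\ge0$ and $b,b'>0$,
$$|\min(u/b,c)-\min(u/b',c)|\le c\,\frac{|b-b'|}{\max(b,b')}.$$
Comparing both ratios with $\hat p/p_o$ therefore gives
$$p_o\,|\min(\hat\rho_\varepsilon,c)-\min(\rho,c)|\le|\hat p-p|+c\,|\hat p_o-p_o|.$$
Clipping from below cannot increase the left side. Integrating and applying (16) to each model proves the bound.

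If $\delta(\theta_{\rm old})=0$, then $\mathcal R_\varepsilon(\theta_{\rm old};\cdot)\to0$ in $p_o$-probability. Since $p\ll p_o$, it also converges in $p$-probability. The second claim now follows from
$$\log\hat\rho_\varepsilon-\log\rho=\mathcal R_\varepsilon(\theta;\cdot)-\mathcal R_\varepsilon(\theta_{\rm old};\cdot)$$
and Theorem 4.3(c). ∎
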